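# Scan Order Matters for Symmetric Statistics of Privatized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputing confidential records from a privatized summary requires sampling an exchangeable distribution. Xiong and Ju (2025) compare three samplers for this task: SOMA, and Metropolis-within-Gibbs with random or systematic scan. We ask whether the update order can matter when both the target and the estimand are invariant under permutations. It can, by a power of the sample size $n$. Take a sum released by the Laplace mechanism, any log-concave model on $[0,1]$, and any fixed privacy budget. One effective sample of the empirical second moment costs $\Theta(1)$ sweeps under SOMA and random scan. Under systematic scan it costs $\Theta(\sqrt n)$ sweeps if the model has nonzero skewness, and $n$ sweeps, up to logarithms, if the skewness is zero. We determine which empirical averages suffer this polynomial loss, and show that systematic scan needs at least order $n^{3/2}$ sweeps to mix.

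## 1 INTRODUCTION

An analyst who observes only a noisy summary of a dataset can recover valid inferences by imputing the hidden records. Ju et al. (2022) do this with independent-Metropolis-within-Gibbs (IMwG) updates, visiting the records in a fixed cyclic order. Xiong and Ju (2025) observe that the imputation target is permutation invariant, and use this to design the Single-Offer-Multiple-Attempts (SOMA) sampler. They compare SOMA with random-scan and systematic-scan IMwG (Ran-IMwG and Sys-IMwG).

Nothing in that comparison singles out Sys-IMwG as a poor choice. It has the same acceptance guarantee as Ran-IMwG, and it couples fastest in their regression experiment with $n=10$ and $\epsilon=3$. For $n=2$ its asymptotic variance never exceeds that of Ran-IMwG (Andrieu, 2016).

Scan order is known to affect worst-case convergence (He et al., 2016; Gaitonde and Mossel, 2024; Kwon, 2026). This happens even for some exchangeable targets (Roberts and Sahu, 1997; Roberts and Rosenthal, 2015), and for coordinate descent on symmetric quadratics (Sun and Ye, 2021). A slow worst-case rate, however, may be caused by functions that depend on the labels of the records, which an analyst never uses. We therefore ask:

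> *When the target and the estimand both ignore the order of the records, how much can the order of the updates matter?*

We answer this for a privatized sum, the $n$-record version of the first experiment of Xiong and Ju (2025).

- First, SOMA and Ran-IMwG need $\Theta(1)$ sweeps per effective sample of a non-affine empirical average. For every permutation invariant target and statistic, SOMA's variance is at most that of Ran-IMwG, up to a correction of order $1/n$.
- Second, Sys-IMwG needs $\Theta(\sqrt n)$, $n^{1-o(1)}$ or $O(\log^2n)$ sweeps. Two explicit moments decide which case occurs, and the privacy budget affects only the constants.
- Finally, the mixing time of Sys-IMwG is at least of order $n^{3/2}$ sweeps.

Section 2 sets up the problem. Section 3 views Sys-IMwG as a moving interface and constructs the function on which our analysis rests. Section 4 states the efficiency results. Proofs are in the appendix.

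## 2 PROBLEM FORMULATION

### 2.1 Imputation Given a Privatized Sum

Fix the model parameter, and let $q$ be the density of one record. We assume that $q$ is log-concave and supported in $[0,1]$, with mean $\mu$, variance $\sigma^2$ and third central moment $\kappa$. The curator releases the sum of the records plus noise with density $\eta(r)=\frac\epsilon2e^{-\epsilon|r|}$. This is $\epsilon$-differentially private. Given the release $s$, the imputation target is

$$\pi(x)=\frac{\eta(r)\prod_{i=1}^nq(x_i)}{p_n(s)},\qquad r=r(x)=s-\sum_{i=1}^nx_i,\qquad p_n=q^{*n}*\eta. \tag{1}$$

We assume $|s-n\mu|\le L\sqrt n$ for a fixed $L$. Under the model this has probability $1-O(L^{-2})$.

### 2.2 SOMA and Metropolis-within-Gibbs

Each step draws one offer $y\sim q$. Let $w_0=\eta(r)$, $w_i=\eta(r+x_i-y)$ and $S=\sum_{i=0}^nw_i$.

IMwG selects an index $i$ and replaces $x_i$ by $y$ with probability $\min(1,w_i/w_0)$. The index is uniform for Ran-IMwG, and runs through $1,\dots,n,1,\dots$ for Sys-IMwG. SOMA selects $i\ge1$ with probability proportional to $w_i$, and accepts with probability $\min\{1,(S-w_0)/(S-w_i)\}$. A *sweep* means $n$ steps.

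### 2.3 Symmetric Statistics and Asymptotic Variance

For a chain started from $\pi$, put $V(F)=\lim_{T\to\infty}T^{-1}\mathrm{Var}\sum_{t=1}^TF(X_t)$. For a bounded function $g$, define

$$f(x)=\frac1n\sum_{i=1}^ng(x_i),\qquad \beta=\mathbb E_q\Big[g(X)\Big\{(X-\mu)^2-\frac{\kappa}{\sigma^2}(X-\mu)-\sigma^2\Big\}\Big]. \tag{2}$$

The expression in braces is the quadratic orthogonal polynomial of $q$, so $\beta>0$ for $g(x)=x^2$. If $g$ is not affine $q$-a.e., then $\mathrm{Var}_\pi f\asymp1/n$ by (7) below. Hence $V(f)$ is, up to constants, the number of sweeps per effective sample.

Throughout, $\lesssim$ and $\asymp$ hold for large $n$, with constants depending only on $q,g,\epsilon,L$. Unmarked expectations, norms and inner products refer to $\pi$. In angles and Gaussian constants, $\pi$ is the number.

## 3 SYSTEMATIC SCAN AS A MOVING INTERFACE

Let $\rho x=(x_2,\dots,x_n,x_1)$ and $Uv=v\circ\rho$. Let $P_1$ be the IMwG update of record 1. The kernel $P=P_1U$ updates the first record and moves it to the back, so $P^n$ is one sweep of Sys-IMwG. From now on $(X_t)$ is the stationary $P$-chain, and $\varsigma(F)^2$ is the asymptotic variance of $F$ along it. The map $\varsigma$ is a seminorm, and $\varsigma(F)^2=V_{\rm SYS}(F)$ for symmetric $F$.

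An update conserves $r+x_1$. The residual thus carries mass from each record to the next, and the partial sums $h_k(x)=x_1+\dots+x_k$ evolve like an interface on a ring. The following function tracks its slow motion.

**Definition 1 (Two-path corrector).** For datasets $x,x'$ with residuals $r,r'$, and $z\in\mathbb R$, let $d_k=z+h_k(x)-h_k(x')$ for $0\le k\le n$. Put

$$c_k=\frac{q(x_k+d_{k-1})\,q(x_k'-d_{k-1})}{q(x_k)\,q(x_k')}\quad(1\le k\le n),\qquad c_{n+1}=\frac{\eta(r+d_n)\,\eta(r'-d_n)}{\eta(r)\,\eta(r')},$$

$$W(z;x,x')=\mathbf 1\{\min_kd_k>0\}\prod_{k=1}^{n+1}(1-c_k),\qquad \Gamma(x,x')=\int_{\mathbb R}\big(W(z;x,x')-\mathbf 1\{z>0\}\big)\,dz.$$

Finally, let $\Psi(x)=\int\Gamma(x,x')\pi(x')\,dx'$ and $\phi=\Psi-\frac1n\sum_{k=1}^nh_k$.

**Theorem 2 (Corrector identity).** *Let $\nabla_0v=v-\mathbb E[v\mid x_2,\dots,x_n]$, $A=U^{-1}\nabla_0U\Psi$ and $B=\nabla_0(\Psi-x_1)$.*

*(a) Almost surely, $\phi(X_1)-\phi(X_0)=A(X_1)-B(X_0)+\{r(X_1)-\mathbb Er\}/n$.*

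*(b) $\|A\|+\|B\|\lesssim n^{-3/4}$.*

*(c) If $g$ is orthogonal to $1$ and $x$ in $L^2(q)$, then $\sqrt n\,\mathrm{Cov}(f,\phi)\to-\beta\sqrt\pi/(8\sigma)$.*

The proof is in Appendix A.2.

**Remark 1.** The function $\Gamma$ is a softened minimum of $h(x)-h(x')$. Dunlap, Gu and Komorowski (2023) average a soft maximum over an independent stationary path to study the Kardar–Parisi–Zhang (KPZ) equation on a torus. We take that idea from them, together with the wedge of angle $2\pi/3$ behind the exponent in (b).

Their identity comes from the Cole–Hopf transform, which is unavailable for IMwG. Ours comes from the determinants of Karlin and McGregor (1959) and the relation $q*\eta=\eta*q$. Commuting determinantal kernels also underlie the dynamics of Borodin and Ferrari (2014).

## 4 EFFICIENCY OF THE THREE SAMPLERS

### 4.1 SOMA and Random Scan

The first result holds for any target $\pi(dx)\propto w(x)\prod_iq(dx_i)$ with $w$ positive and symmetric. The weights are then $w_0=w(x)$ and $w_i=w(x_{-i},y)$.

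**Theorem 3 (SOMA against random scan).** *For every such target and every symmetric $F\in L^2(\pi)$,*

$$V_{\rm SOMA}(F)\le\frac{n+1}n\,V_{\rm RAN}(F)+\frac1n\mathrm{Var}F.$$

**Theorem 4 (Bounded cost).** *For the target (1) and non-affine $g$, we have $V_{\rm SOMA}(f)\asymp V_{\rm RAN}(f)\asymp1$.*

Both are proved in Appendix A.3.

### 4.2 Systematic Scan

**Theorem 5 (Cost of systematic scan).** *For the target (1) and every fixed $\epsilon>0$:*

*(a) if $\beta\ne0$ and $\kappa\ne0$, then $V_{\rm SYS}(f)\asymp\sqrt n$;*

*(b) if $\beta\ne0$ and $\kappa=0$, then $n/\log^3n\lesssim V_{\rm SYS}(f)\lesssim n$;*

*(c) if $\beta=0$, then $V_{\rm SYS}(f)\lesssim\log^2n$.*

**Theorem 6 (Mixing time).** *For the target (1), Sys-IMwG needs $\gtrsim n^{3/2}$ sweeps to bring the worst-case total variation distance below $1/4$.*

See Appendix A.4 for the proofs.

**Example 1.** Let $g(x)=x^2$. The $\mathrm{Beta}(10,10)$ model of Xiong and Ju (2025) falls under case (b), so Sys-IMwG needs $n^{1-o(1)}$ times as many offers as SOMA or Ran-IMwG for the same accuracy. For a $\mathrm{Beta}(2,5)$ model the factor is of order $\sqrt n$.

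**Remark 2.** Acceptance rates cannot reveal this loss. The two IMwG scans have the same stationary acceptance rate. Moreover, the proofs of Theorems 5 and 6 apply unchanged when $P_1$ is the exact Gibbs update.

**Remark 3.** The exponent in (a) corresponds to the KPZ exponent for the exclusion process on a ring (Derrida, Evans and Mukamel, 1993). The skewness $\kappa$ plays the role of the curvature of the flux. At zero curvature, logarithmic corrections occur in lattice gases (Quastel and Valkó, 2013). We do not determine the power of the logarithm in (b).

**Remark 4.** As in the theory of Xiong and Ju (2025), the model parameter is held fixed. We do not treat the joint parameter–record chain or vector-valued queries. Our constants are not explicit, so the theorems do not rank the samplers at small $n$.

## A PROOFS AND TECHNICAL RESULTS

### A.1 Technical Lemmas

Let $\nu$ be the law under which $r\sim\eta$ and $x_1,x_2,\dots\sim q$ are independent. Put $T_\ell=r+x_1+\dots+x_\ell$, so that $\pi$ is $\nu$ conditioned on $T_n=s$. Let $\mathcal F_\ell=\sigma(x_{\ell+1},\dots,x_n)$. The local limit theorem gives $p_n(s)\asymp n^{-1/2}$ and $\|q^{*m}\|_\infty\lesssim m^{-1/2}$. Integrating out the remaining records, we find:

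$$\text{the }\pi\text{-law of }r\text{ and any }3n/4\text{ or fewer records has density}\lesssim1\text{ with respect to }\nu. \tag{3}$$

For $H_g(x)=\frac1n\sum_k(n-k+1)g(x_k)$, direct substitution gives

$$H_g(X_1)-H_g(X_0)=f(X_1)-g(x_1),\qquad X_0=x. \tag{4}$$

Summing (4) over time, for $g$ and for the identity function, yields

$$\varsigma(f)=\varsigma(g(x_1)),\qquad \varsigma(x_1)=\varsigma(r)/n. \tag{5}$$

A function $a(r,x_1,x_2)$ is *local* if it does not depend on $n$ and $|a|\lesssim1+|r|$. It has *order $j$* if $m_a(\zeta)=\mathbb E_\nu[ae^{\zeta T_2}]$ is $O(|\zeta|^j)$ as $\zeta\to0$. For a function of $(r,x_1)$, this means orthogonality under $\nu$ to all polynomials in $T_1$ of degree less than $j$.

**Lemma 7.** *If $a$ is local of order $j$, then*

$$\|\mathbb E[a\mid\mathcal F_\ell]\|\lesssim\ell^{-j/2}\quad(2\le\ell\le n/2),\qquad|\mathbb Ea|\lesssim n^{-j/2}. \tag{6}$$

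*Proof.* We have $\mathbb E[a\mid\mathcal F_\ell]=a_\ell(T_\ell)$, where $a_\ell(t)=\mathbb E_\nu[a\mid T_\ell=t]$. We may assume $\ell\ge4$. Suppose $|t/\ell-\mu|\le\delta$ for a small constant $\delta$. Tilt $\nu$ by $e^{\lambda T_\ell}$ so that $T_\ell$ has mean $t$. Then $|\lambda|\lesssim|t/\ell-\mu|$ and $|\lambda|\le\epsilon/2$, and $a_\ell$ is unchanged.

The tilted density of $T_\ell$ is log-concave with variance $\asymp\ell$, so it is $\gtrsim\ell^{-1/2}$ at its mean. Let $\hat q_\lambda$ be the characteristic function of one tilted record. Fourier inversion gives

$$|a_\ell(t)|\lesssim\sqrt\ell\int|m_a(\lambda+i\xi)|\,|\hat q_\lambda(\xi)|^{\ell-2}d\xi\lesssim\big(|t/\ell-\mu|+\ell^{-1/2}\big)^j.$$

Here we used $|m_a(\zeta)|\lesssim\min(1,|\zeta|^j)$, $|\hat q_\lambda(\xi)|\le e^{-c\min(\xi^2,1)}$ and $\int|\hat q_\lambda|^2\lesssim1$, all uniform in $\lambda$.

Taking $\ell=n$ and $t=s$ gives the second bound. For the first, integrate the square under $\nu$ and apply (3). The event $|T_\ell/\ell-\mu|>\delta$ contributes $O(e^{-c\ell})$, by the Jensen, Cauchy–Schwarz and Chernoff inequalities. ∎

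Suppose $g\perp\{1,x\}$ in $L^2(q)$, and let $e$ be bounded with $\mathbb E_qe=0$. Then $e(x_1)$, $g(x_1)$ and $g(x_1)e(x_2)$ have orders 1, 2 and 3. Also $ge(x_1)-\mathbb E_q[ge]$ has order 1. By exchangeability and (6),

$$\mathrm{Cov}\Big(f,\sum_ke(x_k)\Big)=\mathbb E_q[ge]+O(n^{-1/2}). \tag{7}$$

In particular, $n\,\mathrm{Var}f\to\mathbb E_qg^2$. Adding an affine function to $g$ changes $f$ by a constant plus a multiple of $r/n$, and $\|r\|\lesssim1$.

Now write $x_0=r$. For $0\le i<j\le n$, let $D_{ij}v=v-\mathbb E[v\mid x_k,\ k\notin\{i,j\}]$. Put $\nabla_k=D_{k,k+1}$ and $[v]=\max_{0\le k<n}\|\nabla_kv\|$.

**Lemma 8.** *For $v\in L^2(\pi)$:*

*(i) $\|v-\mathbb E[v\mid\mathcal F_\ell]\|\le\ell^{3/2}[v]$ for $1\le\ell\le n$;*

*(ii) $\mathrm{Var}\,v\le\sum_{0\le i<j\le n}\|D_{ij}v\|^2$;*

*(iii) $\|D_{ij}v\|^2\le e^{2\epsilon}(\|D_{0i}v\|^2+\|D_{0j}v\|^2)$ for $1\le i<j\le n$.*

*Proof.* We use monotone coupling, as in Caputo, Labbé and Lacoin (2022). For two independent log-concave variables, the conditional quantiles of each are nondecreasing in their sum (Efron, 1965). Under a common quantile, both resampled coordinates are therefore nondecreasing in the sum.

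A reversible kernel that contracts a bounded metric by a factor $1-\gamma$ in expectation has spectral gap at least $\gamma$. This follows by applying the spectral theorem to Lipschitz functions, which are dense.

(i) Condition on $\mathcal F_\ell$, which fixes $T_\ell$. Resample $(x_k,x_{k+1})$ given its sum, for a uniform $k\in\{0,\dots,\ell-1\}$. Among the partial sums, this changes only $T_k$.

For $k\ge1$, the new $T_k$ is monotone in $(T_{k-1},T_{k+1})$ and has mean $(T_{k-1}+T_{k+1})/2$. Take two states with discrepancies $\delta_k=|T_k-T_k'|$, and compare each with their coordinatewise maximum. The new $\delta_k$ then has mean at most $(\delta_{k-1}+\delta_{k+1})/2$. For $k=0$, the new $\delta_0$ is at most $\delta_1$.

With $\vartheta=\pi/(2\ell)$, the metric $\delta_0/2+\sum_{k=1}^{\ell-1}\cos(k\vartheta)\delta_k$ thus contracts by $1-(1-\cos\vartheta)/\ell$. Since $1-\cos\vartheta\ge\ell^{-2}$, we get $\mathbb E\,\mathrm{Var}(v\mid\mathcal F_\ell)\le\ell^2\sum_{k<\ell}\|\nabla_kv\|^2$.

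(ii) Resample a uniform pair. Let $\Delta=x-x'\in\mathbb R^{n+1}$, whose entries sum to zero. Updating $\{i,j\}$ replaces $|\Delta_i|+|\Delta_j|$ by $|\Delta_i+\Delta_j|$. Summed over pairs, the decrease of $\|\Delta\|_1$ is

$$\sum_{\Delta_i>0>\Delta_j}2\min(|\Delta_i|,|\Delta_j|)\ge\sum_{\Delta_i>0>\Delta_j}\frac{4|\Delta_i||\Delta_j|}{\|\Delta\|_1}=\|\Delta\|_1.$$

So the gap is at least $\binom{n+1}2^{-1}$.

(iii) Given the other records, the density of $(x_i,x_j)$ relative to $q\otimes q$ varies by a factor of at most $e^{2\epsilon}$. Apply the Efron–Stein inequality under $q\otimes q$ and change measure. Conditioning also on $r$ only decreases the expected variance. ∎

The next estimate follows the multiscale scheme of Gonçalves and Jara (2014). Put $\Lambda_1=n$, $\Lambda_2=\sqrt n$ and $\Lambda_3=\log n$.

**Lemma 9.** *If $a$ is local of order $j\in\{1,2,3\}$, then $|\mathbb E[av]|\lesssim\Lambda_j\big([v]+n^{-3/2}|\mathbb Ev|\big)$.*

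*Proof.* Telescope $a-\mathbb Ea$ through the conditional expectations $a_\ell$, for dyadic $2\le\ell\le n/2$ and finally $\ell=n$. For consecutive scales $\ell<\ell'\le4\ell$, Lemmas 7 and 8(i) give

$$|\mathbb E[(a_\ell-a_{\ell'})v]|=\big|\mathbb E\big[a_\ell\,(v-\mathbb E[v\mid\mathcal F_{\ell'}])\big]\big|\lesssim\ell^{(3-j)/2}[v].$$

The first term $a-a_2$ contributes $O([v])$. Sum these bounds, and use (6) for $\mathbb Ea\,\mathbb Ev$. ∎

Since $P^n(x,\cdot)\ge e^{-n\epsilon}q^{\otimes n}$, the chain is uniformly ergodic, and $I-P$ is invertible on centered $L^2(\pi)$.

**Lemma 10.** *Let $F$ be centered, $u=(I-P)^{-1}F$ and $\varsigma=\varsigma(F)$. Then*

$$\varsigma^2=\|u\|^2-\|Pu\|^2=2\langle F,u\rangle-\|F\|^2, \tag{8}$$

$$\|\nabla_0Uu\|+\|\nabla_0Pu\|\lesssim\varsigma,\qquad[u]\lesssim\varsigma+\|F\|+\sum_{k\ge2}\|\nabla_kF\|. \tag{9}$$

*Consequently $\varsigma(a)\lesssim\Lambda_j$ for every local $a$ of order $j\in\{1,2,3\}$.*

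*Proof.* Identity (8) is the standard martingale decomposition.

As a kernel, $P_1$ dominates $e^{-\epsilon}$ times the exact Gibbs update of record 1. Hence $\|\nabla_0P_1v\|\le(1-e^{-\epsilon})\|\nabla_0v\|$. Also $P_1$ preserves $\mathbb E[v\mid\mathcal F_1]$. Taking $v=Uu$ gives $\varsigma^2=\|\nabla_0Uu\|^2-\|\nabla_0Pu\|^2$, and the first bound in (9) follows.

Next, $u=F+Pu$ and $u-Uu=F+\nabla_0Pu-\nabla_0Uu$. So $\|\nabla_0u\|$ and $\|u-Uu\|$ are both $\lesssim\varsigma+\|F\|$. Because $D_{02}U=U\nabla_0$, the same bound holds for $\|D_{02}u\|$. By Lemma 8(iii) it holds for $\|\nabla_1u\|$.

For $k\ge2$, resampling $(x_k,x_{k+1})$ given its sum commutes with $P_1$. Thus $\nabla_kP=P\nabla_{k-1}$, and $\|\nabla_ku\|\le\|\nabla_kF\|+\|\nabla_{k-1}u\|$. Induction completes (9).

For $F=a-\mathbb Ea$, Lemma 9 now gives $\varsigma^2\lesssim\Lambda_j[u]\lesssim\Lambda_j(\varsigma+1)$. ∎

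We use one result of Denisov and Wachtel (2015, Theorem 1 and Example 2). Consider a centered planar random walk with bounded steps whose coordinates have correlation $\varrho\in(-1,1)$. From a fixed starting point in the open quadrant, it stays there for $m$ steps with probability $O(m^{-\pi/(2\arccos(-\varrho))})$. For $\varrho=1/2$ this is $O(m^{-3/4})$.

**Lemma 11.** *Let $Y$ start at the origin and have steps $(\xi-\xi',\xi-\xi'')$, where $\xi,\xi',\xi''$ are independent with density $q$. Let $M\ge0$ be the largest value of either coordinate of $-Y$ up to time $m$. For each fixed $\gamma>0$, we have $\mathbb Ee^{-\gamma M}\lesssim m^{-3/4}$. The same holds with $Y$ replaced by $-Y$.*

*Proof.* Let $Q_m(y)=\mathbb P(M<y)$. Tilt the steps by $\exp\{\lambda(Y^{(1)}+Y^{(2)})\}$ with $\lambda=\gamma/12$. The normalizing constant is at least 1, and the tilted drift is $(\alpha,\alpha)$ with $\alpha>0$.

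Fix a large $y_0$. Consider the event that both coordinates exceed $-y_0$ up to time $k=\lceil2y/\alpha\rceil$, and lie in $[y,3y]$ at time $k$. For large $y$ its tilted probability is at least $1/2$, so its original probability is at least $e^{-6\lambda y}/2$. The Markov property gives

$$Q_m(y)\le2e^{\gamma y/2}Q_{m+k}(y_0)\lesssim e^{\gamma y/2}m^{-3/4}.$$

By monotonicity, the final bound holds for all $y>0$. Integrate it against $\gamma e^{-\gamma y}dy$. ∎

### A.2 Proofs of Section 3

Suppose all $d_k>0$, and set $d_{n+1}=d_0$. The two arguments in the numerator of each $c_k$ have the same sum as those in the denominator, and are further apart. Log-concavity, the support of $q$ and the form of $\eta$ give

$$0\le c_k\le1,\qquad c_k=0\ \text{ if }k\le n\text{ and }\max(d_{k-1},d_k)>1,\qquad c_{n+1}\le e^{-2\epsilon(d_0-|r|-|r'|)}. \tag{10}$$

In particular, the integral defining $\Gamma$ converges, and

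$$\Gamma(x,x')=\min_{0\le k\le n}\{h_k(x)-h_k(x')\}+O(1+|r|+|r'|). \tag{11}$$

For a bounded integrable function $p$, define a kernel from pairs $y>y'$ to pairs $t>t'$ by

$$K_p\big((y,y'),(t,t')\big)=p(t-y)\,p(t'-y')-p(t-y')\,p(t'-y).$$

The Cauchy–Binet formula gives

$$K_pK_{\tilde p}=K_{p*\tilde p}. \tag{12}$$

For $k\le n$, the product $q(x_k)q(x_k')(1-c_k)$ is $K_q$ evaluated along step $k$ of the paths $z+h(x)$ and $h(x')$. Likewise $\eta(r)\eta(r')(1-c_{n+1})$ is $K_\eta$ along a last step with increments $(r,r')$.

**Proof of Theorem 2(a).** Put $\Psi^+=U\Psi$ and $\Psi^-=\Psi-x_1+\mathbb Ex_1$. Write $\mathbb E'$ for expectation over $x'\sim\pi$. In $\Psi^-$, take the gap $d_1$ as the integration variable and call it $z$. This shift produces the term $x_1-\mathbb Ex_1$ that we subtracted. In $\Psi^+$, replace $x'$ by $\rho x'$, which has the same law. We obtain

$$\Psi^\pm(x)=\mathbb E'\int\big(W^\circ(z)\,\Theta^\pm(z)-\mathbf 1\{z>0\}\big)\,dz. \tag{13}$$

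Here $W^\circ=\mathbf 1\{d_1,\dots,d_n>0\}\prod_{k=2}^n(1-c_k)$ involves only $z$ and records $2,\dots,n$ of both datasets.

The factors $\Theta^\pm\in[0,1]$ come from the two remaining steps, which lead from gap $d_n$ back to gap $d_1$. They include positivity of the intermediate gap. In $\Theta^-$ the residual step comes before the step of record 1, and in $\Theta^+$ it comes after.

Condition on records $2,\dots,n$ of both datasets. This fixes $t=r+x_1$ and $t'=r'+x_1'$. On $\{W^\circ>0\}$, the conditional means of $\Theta^-$ and $\Theta^+$ are $K_\eta K_q$ and $K_qK_\eta$, each evaluated from $(d_n,0)$ to $(d_n+t,t')$ and divided by $p_1(t)p_1(t')$. These agree by (12). Therefore

$$\mathbb E[\Psi^+\mid\mathcal F_1]=\mathbb E[\Psi^-\mid\mathcal F_1].$$

Since $\rho^{-1}X_1$ and $X_0$ share records $2,\dots,n$, it follows that $\Psi(X_1)-\Psi^-(X_0)=A(X_1)-B(X_0)$. Now subtract (4) for the identity function, and use $\mathbb Ex_1=(s-\mathbb Er)/n$. ∎

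**Proof of Theorem 2(b).** Define $\Psi^\circ$ by (13) with $\Theta^\pm$ replaced by 1. It is $\mathcal F_1$-measurable, so it suffices to bound $\|\Psi^\circ-\Psi^\pm\|$.

Put $\delta=\epsilon/4$. If $z>2+|r|+|r'|$, only the residual step contributes to $1-\Theta^\pm$. So (10) gives $1-\Theta^\pm\le e^{-\delta(z-2-|r|-|r'|)}$ whenever $W^\circ(z)>0$. Let $m=\lfloor n/3\rfloor$ and

$$M_1=\max_{1\le k\le m+1}\sum_{i=2}^k(x_i'-x_i),\qquad M_2=\max_{n-m\le k\le n}\sum_{i=k+1}^n(x_i-x_i').$$

If $W^\circ(z)>0$, then $M_1<z$ and $M_2<d_n\le z+1+|r|+|r'|$. Integrating in $z$,

$$|\Psi^\circ-\Psi^\pm|\lesssim\mathbb E'\exp\Big\{\tfrac32\delta(|r|+|r'|)-\tfrac12\delta(M_1+M_2)\Big\}.$$

Write the square of the right side using two independent copies $x',x''$, and average over $x$. By (3), each of the three laws may be replaced by $\nu$ at constant cost. The residuals then contribute a constant, since $3\delta<\epsilon$. The two blocks of $m$ records are independent, and each contributes $O(m^{-3/4})$ by Lemma 11. Hence $\|\Psi^\circ-\Psi^\pm\|^2\lesssim n^{-3/2}$. ∎

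**Proof of Theorem 2(c).** Let $G=n(f-\mathbb Ef)$. Take independent $x,x'\sim\pi$, and write $G'=G(x')$. Let $\check x$ denote $x$ in reverse order. Reversing both datasets and exchanging them reverses the sequence of gaps and permutes the factors $c_k$. Therefore $\Gamma(\check x',\check x)=\Gamma(x,x')+r-r'$, and

$$\mathrm{Cov}(G,\Psi)=\tfrac12\mathbb E[(G+G')\Gamma]-\tfrac12\mathrm{Cov}(G,r).$$

The average of $\frac1n\sum_kh_k$ over permutations is $\frac{n+1}{2n}(s-r)$. Hence

$$\mathrm{Cov}(G,\phi)=\tfrac12\mathbb E[(G+G')\Gamma]+\tfrac1{2n}\mathrm{Cov}(G,r)=\tfrac12\mathbb E[(G+G')\Gamma]+O(1). \tag{14}$$

Write $p=p_n$. For $z>0$, repeated use of (12) gives

$$p(s)^2\,\mathbb EW(z)=p(s)^2-p(s+z)\,p(s-z). \tag{15}$$

In the underlying integral identity, replace $q$ by $q(1+tg)$ and differentiate at $t=0$. The derivative of $p$ is $\dot p=n\,(gq)*q^{*(n-1)}*\eta$. On the left, differentiating step $k$ replaces $1-c_k$ by $\{g(x_k)+g(x_k')\}(1-c_k)$, with an error of at most $4\|g\|_\infty c_k$. By (10),

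$$\mathbf 1\{\min_kd_k>0\}\sum_{k\le n}c_k\prod_{j\ne k}(1-c_j)\le\mathbf 1\{0<\min_kd_k\le1\},$$

and the right side has $z$-integral 1. So the total error is $O(1)$ after dividing by $p(s)^2$ and integrating.

Now center, using $n\mathbb Ef=\dot p(s)/p(s)$ and (15), and integrate over $z>0$. This gives

$$\mathbb E[(G+G')\Gamma]=-\frac{(p*p)(2s)}{p(s)^2}\left\{\frac{(\dot p*p)(2s)}{(p*p)(2s)}-\frac{\dot p(s)}{p(s)}\right\}+O(1).$$

We have $\mathbb E_q[g(X)e^{i\xi(X-\mu)}]=-\beta\xi^2/2+O(|\xi|^3)$. Put $y=(s-n\mu)/(\sigma\sqrt n)$, which is bounded. Fourier inversion and dominated convergence give

$$\frac{\dot p(s)}{p(s)}=\frac{\beta(y^2-1)}{2\sigma^2}+o(1),\qquad\frac{(\dot p*p)(2s)}{(p*p)(2s)}=\frac{\beta(2y^2-1)}{4\sigma^2}+o(1),\qquad\frac{(p*p)(2s)}{p(s)^2}\sim\sigma\sqrt{\pi n}.$$

The braces thus tend to $\beta/(4\sigma^2)$. Substitute into (14) and divide by $\sqrt n$. ∎

### A.3 Proofs of Section 4.1

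A reversible kernel with Dirichlet form $\mathcal E$ satisfies

$$V(F)+\mathrm{Var}F=2\sup_v\{2\,\mathrm{Cov}(F,v)-\mathcal E(v)\}. \tag{16}$$

**Proof of Theorem 3.** Averaging $v$ over permutations preserves $\mathrm{Cov}(F,v)$ and does not increase $\mathcal E_{\rm SOMA}(v)$. So it suffices to show $\mathcal E_{\rm RAN}(v)\le\frac{n+1}n\mathcal E_{\rm SOMA}(v)$ for symmetric $v$.

Pool the offer and the records into $z=(z_0,\dots,z_n)$, and put $w_i=w(z_{-i})$, $v_i=v(z_{-i})$. On this pool, SOMA is the Metropolized Gibbs update of Liu (1996). By exchangeability, the two Dirichlet forms are the same multiple of the $q^{\otimes(n+1)}$-integrals of

$$\sum_{i<j}\frac{w_iw_j(v_i-v_j)^2}{S-\min(w_i,w_j)}\quad\text{(SOMA)},\qquad\frac1n\sum_{i<j}\min(w_i,w_j)(v_i-v_j)^2\quad\text{(Ran-IMwG)}.$$

Let $\bar v=\sum_iw_iv_i/S$. The first sum is at least $\sum_iw_i(v_i-\bar v)^2$. With $I_t=\{i:w_i>t\}$, the second equals

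$$\frac1n\int_0^\infty\sum_{i<j\in I_t}(v_i-v_j)^2dt\le\frac1n\int_0^\infty|I_t|\sum_{i\in I_t}(v_i-\bar v)^2dt\le\frac{n+1}n\sum_iw_i(v_i-\bar v)^2.\qquad∎$$

**Proof of Theorem 4.** For both samplers, $\mathrm{Var}f\asymp1/n$ and $\mathcal E(f)\lesssim n^{-2}$. Taking $v$ proportional to $f$ in (16) gives $V(f)\gtrsim1$.

For the upper bounds, write $\mathcal E=\mathcal E_{\rm RAN}$. By (16) and Theorem 3, it suffices to prove $|\mathrm{Cov}(f,v)|\lesssim\mathcal E(v)^{1/2}$. We have $\mathcal E(v)\ge\frac{e^{-\epsilon}}n\sum_i\|D_{0i}v\|^2$. Lemma 8(ii) and (iii) then give

$$\mathrm{Var}\,v\le\sum_{i<j}\|D_{ij}v\|^2\lesssim n^2\mathcal E(v). \tag{17}$$

Any part of $f$ with norm $O(1/n)$ may therefore be discarded. In particular, we may assume $g\perp\{1,x\}$.

As in Carlen, Carvalho and Loss (2003), we use a one-particle correlation operator. On $L^2(q)$, let $\mathcal K\gamma=\mathbb E_\nu[\mathbb E_\nu[\gamma(x_1)\mid x_1+x_2]\mid x_1]$. It is self-adjoint and preserves $\{1,x\}^\perp$. It is compact, because the inner conditional expectation has squared Hilbert–Schmidt norm

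$$\iint\frac{q(x)\,q(t-x)^2}{q^{*2}(t)}\,dx\,dt\le2\|q\|_\infty.$$

For $\gamma\perp\{1,x\}$, put

$$\chi(x_1,x_2)=\gamma(x_1)+\gamma(x_2)-\mathbb E_\nu[\gamma(x_1)+\gamma(x_2)\mid x_1+x_2].$$

Then $\mathbb E_\nu[\chi\mid x_1]=(I-2\mathcal K)\gamma$ and $\langle\gamma,(I-2\mathcal K)\gamma\rangle_q=\frac12\mathbb E_\nu\chi^2$. If $\chi=0$, differentiating in the sense of distributions shows that $\gamma$ is affine, hence zero. By the Fredholm alternative, we can choose $\gamma$ with $(I-2\mathcal K)\gamma=g$.

The kernel $\chi^\circ=\chi-g(x_1)-g(x_2)$ now has zero conditional mean under $\nu$ given either argument, and

$$f=\frac1{n(n-1)}\sum_{1\le i<j\le n}(\chi-\chi^\circ)(x_i,x_j).$$

The average of $\chi^\circ$ over the pairs in any set of $\lfloor n/2\rfloor$ records has norm $O(1/n)$, by orthogonality under $\nu$ and (3). Averaging over such sets gives the same bound for all pairs, so this part may be discarded.

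Finally, $|\mathbb E[\chi(x_i,x_j)v]|=|\mathbb E[\chi(x_i,x_j)D_{ij}v]|\lesssim\|D_{ij}v\|$. Average over pairs and apply Cauchy–Schwarz and (17). ∎

### A.4 Proofs of Section 4.2

For centered $F$ and $u=(I-P)^{-1}F$, stationarity gives

$$\langle F,v\rangle=\mathbb E\big[u(X_1)\{v(X_1)-v(X_0)\}\big]. \tag{18}$$

**Lemma 12.** *We have $\varsigma(r)\lesssim n^{1/4}$. If $F$ is centered and $F(\check x)=F(x)$, then*

$$|\langle F,\phi\rangle|\lesssim n^{-3/4}\{\varsigma(F)+\|F\|\}. \tag{19}$$

*Proof.* Both $UA$ and $B$ lie in the range of the projection $\nabla_0$. By (8) and (9),

$$\varsigma(A)^2\lesssim\|A\|\,\varsigma(A),\qquad\varsigma(B)^2\lesssim\|B\|^2+\|B\|\,\varsigma(B).$$

Summing Theorem 2(a) over time and using Theorem 2(b), we get $\varsigma(r)\le n\{\varsigma(A)+\varsigma(B)\}\lesssim n^{1/4}$.

Next, (18) and Theorem 2(a) give

$$\langle F,\phi\rangle=\langle u,A\rangle-\langle Pu,B\rangle+\tfrac1n\langle u,r-\mathbb Er\rangle.$$

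The first two terms are $O(n^{-3/4}\varsigma(F))$ by (9).

Let $P_n$ be the update of record $n$. Reversing the records conjugates $P$ to $P_nU^{-1}=U^{-1}P_1=P^*$. The form $\langle(I-P)^{-1}F,F'\rangle$ is therefore symmetric on centered reversal-invariant functions. By (8), its diagonal is $\{\varsigma(F)^2+\|F\|^2\}/2\ge0$. Cauchy–Schwarz now bounds the third term by a constant times $n^{-1}\{\varsigma(F)+\|F\|\}n^{1/4}$. ∎

**Proof of Theorem 5.** An affine change of $g$ changes $\varsigma(f)$ by $O(\varsigma(r)/n)=o(1)$ and leaves $\beta$ unchanged. So assume $g\perp\{1,x\}$, and write $\bar x_k=x_k-\mu$. Then $\beta=\mathbb E_\nu[g(x_1)\bar x_1^2]$.

*Upper bounds.* By (5), $\varsigma(f)=\varsigma(g(x_1))$. The function $g(x_1)$ has order 2, and order 3 if $\beta=0$. Lemma 10 gives (c) and the upper bound in (b).

Now put $b=2/(\epsilon^2\sigma^2)$ and $J=r-b\bar x_1$. Then

$$\mathbb E_\nu J=0,\qquad\mathbb E_\nu[J(r+\bar x_1)]=0,\qquad\mathbb E_\nu[J(r+\bar x_1)^2]=-b\kappa.$$

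If $\kappa\ne0$, the function $g(x_1)+\beta J/(b\kappa)$ has order 3. Lemma 10, (5) and Lemma 12 give $\varsigma(f)\lesssim\log n+\varsigma(r)\lesssim n^{1/4}$.

*Lower bound in (a).* Apply (19) to $f-\mathbb Ef$. Its left side is $\asymp n^{-1/2}$ by Theorem 2(c). Hence $\varsigma(f)\gtrsim n^{1/4}$.

*Lower bound in (b).* Here $J$ has order 3. Put

$$\vartheta=\frac{2\pi}{n+b},\qquad\omega=e^{i\vartheta},\qquad Z=r+\sum_{k=1}^n\omega^{k-1}\bar x_k.$$

We estimate $\mathrm{Cov}(f,|Z|^2)$ in two ways.

Let $\Omega=\sum_k\omega^{k-1}=O(1)$ and $\Sigma=\sum_k\bar x_k=s-n\mu-r$. The average of $|Z|^2$ over permutations is

$$\sum_k\bar x_k^2+r^2+\frac{2r\Sigma\,\mathrm{Re}\,\Omega}n+(|\Omega|^2-n)\frac{\Sigma^2-\sum_k\bar x_k^2}{n(n-1)}=\sum_k\bar x_k^2+O(1+r^2).$$

By (7) and $\mathrm{Var}f\lesssim1/n$,

$$\mathrm{Cov}(f,|Z|^2)=\beta+O(n^{-1/2}). \tag{20}$$

For the second estimate, let $u=(I-P)^{-1}(f-\mathbb Ef)$ and $N=\varsigma(f)+1$. Since $\|\nabla_kf\|\lesssim1/n$, Lemmas 10 and 8(i) give $[u]\lesssim N$ and $\|u\|\lesssim n^{3/2}N$. By (8), $\mathbb E\{u(X_1)-u(X_0)\}^2=2\langle u,(I-P)u\rangle\lesssim N^2$.

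Let $\tilde x_1$ and $\tilde r$ be the updated record and residual in the step from $X_0$ to $X_1$. Conservation of $r+x_1$ gives

$$\omega Z(X_1)=Z(X_0)+\zeta,\qquad\zeta=(\omega-1)\tilde r+(\omega^n-1)(\tilde x_1-\mu).$$

Because $\omega^n=e^{-ib\vartheta}$, we have $|\zeta|\lesssim(1+|r|)/n$ and

$$\mathbb E[\zeta\mid X_0]=i\vartheta\,P_1J+\alpha_1P_1r+\alpha_2P_1\bar x_1, \tag{21}$$

with constants $\alpha_1,\alpha_2=O(n^{-2})$. As a kernel on $(r,x_1)$, $P_1$ does not depend on $n$ and preserves both $\nu$ and $T_1$. So the three functions in (21) are local, of orders 3, 1 and 1.

Let $Z^\circ$ be the projection of $Z$ onto the disc of radius $R=C\sqrt{n\log n}$. For large $C$, Hoeffding's inequality and (3), applied to each half of the records, give $\|Z-Z^\circ\|_{L^4}\le1/n$. By (18),

$$\mathrm{Cov}(f,|Z|^2)=\mathbb E\big[u(X_1)\{2\,\mathrm{Re}(\overline{Z(X_0)}\,\zeta)+|\zeta|^2\}\big].$$

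Dropping $|\zeta|^2$ and replacing $Z$ by $Z^\circ$ each cost $O(\|u\|n^{-2})=O(Nn^{-1/2})$. Replacing $u(X_1)$ by $u(X_0)$ then costs $O(NR/n)$. What remains is twice the real part of the pairing of (21) with $v=u\overline{Z^\circ}$.

Resampling $(x_k,x_{k+1})$ given its sum changes $Z$ by at most $\vartheta$. Hence $[v]\le R[u]+\vartheta\|u\|\lesssim RN$. Also $n^{-3/2}|\mathbb Ev|\lesssim RN$. Lemma 9 gives

$$|\mathrm{Cov}(f,|Z|^2)|\lesssim\frac{\log n}n\,RN\lesssim\frac{\log^{3/2}n}{\sqrt n}\,N.$$

Comparing with (20), we conclude that $\varsigma(f)^2\gtrsim n/\log^3n$. ∎

**Proof of Theorem 6.** Let $F(x)=\phi(x)+\phi(\check x)-2\mathbb E\phi$. It is centered and reversal invariant, and $\langle F,\phi\rangle=\|F\|^2/2$.

We first show $\|F\|\gtrsim\sqrt n$. Write $\mathrm{osc}$ for maximum minus minimum over $0\le k\le n$. By (11),

$$F=\text{const}-Y+O(1+|r|),\qquad Y(x)=\mathbb E'\,\mathrm{osc}\{h_k(x)-h_k(x')\}.$$

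Doob's inequality and (3), applied to each half of the records, give $\mathbb E\,\mathrm{osc}\{h_k-k\mu\}\le C_0\sqrt n$. So $\mathbb EY\le2C_0\sqrt n$. On the other hand, $Y\ge3C_0\sqrt n$ whenever $h_m-m\mu\ge4C_0\sqrt n$, with $m=\lfloor n/2\rfloor$. By the local limit theorem, this event has probability bounded away from zero. Thus $\|F\|\gtrsim\sqrt n$.

Inequality (19) now gives $\varsigma(F)^2\gtrsim n^{5/2}\|F\|^2$.

Suppose $\tau$ sweeps bring the worst-case total variation distance below $1/4$. Then $k\tau$ sweeps bring it below $2^{-k}$. By Riesz–Thorin interpolation, $P^{nk\tau}$ has norm at most $2^{1-k/2}$ on centered $L^2(\pi)$. Summing autocovariances gives $\varsigma(F)^2\lesssim n\tau\|F\|^2$. Therefore $\tau\gtrsim n^{3/2}$. ∎
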